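# Deep clustering: On the link between closed-form targets and objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several deep clustering methods, including DEC, DEPICT and MI-ADM, train a classifier on targets obtained by raising its own posteriors to a power and reweighting the clusters. Their monotonicity arguments assume that the targets solve an optimization problem, whereas their implementations compute the weights with an explicit formula. We ask whether any formula can have such a guarantee, for any objective whatsoever. With six or more data points, the answer is no, unless the weights ignore the data. The obstruction is the unsolvability of the quintic. We then show that refitting the biases of the classifier restores a guarantee for some formulas. The DEC and DEPICT rules then increase explicit objectives, which for DEC is a Rényi information. The MI-ADM rule can still cycle forever, even for $L_2$ regularized logistic regression on nine points in $\mathbb R^3$, with every sub-problem solved exactly.

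## 1 Introduction

Clustering with a neural network requires a training signal in the absence of labels. A widely used solution lets the network supply that signal. Its current posteriors are turned into sharper and more balanced targets, the network is fitted to these targets, and the two steps are repeated.

Targets are built in two ways. Some methods solve an optimization problem with a balancing term or constraint, as in self-labeling by optimal transport [4]. As with K-means, the alternation then improves a single objective. Other methods evaluate a formula. These include DEC [2], DEPICT [3] and MI-ADM [1]. Related formulas appear in representation learning, where targets come from a few Sinkhorn iterations [5] or from centering the logits [6].

Jabi et al. [1] compared the first three formulas and related them to an alternating direction method (ADM) for the mutual information. Their monotonicity result concerns exact targets that the network fits perfectly. Their algorithm uses a closed-form approximation. Later work has remarked on this gap, for MI-ADM and for DEC:

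> "While there is no closed-form solution, the authors offer an efficient approximate solver." [7]

> "DEC relies on an empirical pseudo label generation equation" [8]

A formula that is approximate for one objective could, however, be exact for another. This suggests the question studied here: *can a target rule have both a closed form and an objective?*

The closest results concern one given algorithm or one given equation. Ponce et al. [9] proved that the stop-gradient updates of BYOL and SimSiam are generically not gradient fields, by exhibiting asymmetric cross-derivatives; see also [10]. Chen et al. [8] replaced DEC by a different algorithm, which has a Rényi-entropy loss. Rowland and Wu [11] studied the polynomial equations satisfied by Sinkhorn limits, and Bajaj [12] used Galois theory to exclude formulas for particular geometric optimization problems. In our question, both the formula and the objective are arbitrary, so there is no given equation to examine. We do not use the K-means equivalence of [1], in whose proof Zhang and Boykov [7] found an error.

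The contributions are as follows.

- A target rule excludes cycles for all models if and only if it is an exact ADM step for some balancing term (Proposition 1).
- For at least six points and any number of clusters, no such rule has a closed form, unless its weights are constant (Proposition 2). Closed forms may use exponentials, logarithms, radicals and case distinctions.
- When the biases are refitted, the DEC and DEPICT rules increase explicit objectives, for any network (Proposition 3).
- Cycles persist when the parameter step is convex and solved exactly (Propositions 4 and 5). For the MI-ADM rule, they occur in logistic regression with free biases.

## 2 Deep clustering with auxiliary targets

### 2.1 Target rules

Consider $N$ points and $K\ge2$ clusters. Let $\mathcal P$ be the set of positive $N\times K$ matrices with unit row sums. For posteriors $P\in\mathcal P$ and targets $Q\in\mathcal P$, write $\hat p_k=\frac1N\sum_ip_{ik}$, and
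$$L(Q,P)=-\sum_{i,k}q_{ik}\log p_{ik},\quad H(Q)=L(Q,Q),\quad \mathrm{KL}(Q\|P)=L(Q,P)-H(Q).$$

A *target rule* is a map $Q=T(P)$ of the form
$$q_{ik}=\frac{w_k(P)\,p_{ik}^{\alpha}}{\sum_l w_l(P)\,p_{il}^{\alpha}},\tag{1}$$
where $\alpha>0$ and the weights $w_k$ are positive and continuous. The rule is *adaptive* if the ratios $w_k/w_l$ are not all constant. The main examples are the *power rules*
$$w_k(P)=\Big(\sum_ip_{ik}^{\beta}\Big)^{-\gamma},\qquad\beta,\gamma>0.\tag{2}$$
The exponents $(\alpha,\beta,\gamma)$ are $(1,1,\frac12)$ for DEPICT, $(2,1,1)$ for DEC and $(2,2,\frac12)$ for MI-ADM.

A *model* is any family of posteriors $P(\Phi)$, together with a real regularizer $R(\Phi)$, such as a reconstruction loss or weight decay. Training alternates two steps.

- **Target step.** Set $Q=T(P(\Phi))$.
- **Parameter step.** Update $\Phi$ using the loss $L(Q,P(\Phi))+R(\Phi)$. A *descent step* strictly decreases this loss, and an *exact step* minimizes it.

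We use the logits $u_i=(\log(p_{ik}/p_{iK}))_{k<K}$ as coordinates for $P$, collect them in a matrix $U$, and also write $T(U)$. When pairing probabilities with logits, we keep their first $K-1$ entries. Put $A(u)=\log(1+\sum_{k<K}e^{u_k})$, $\sigma=\nabla A$ and $c_k=\log(w_k/w_K)$. Then
$$q_i=\sigma(\alpha u_i+c(U)),\qquad L(Q,P)=\sum_iA(u_i)-\langle Q,U\rangle.\tag{3}$$

### 2.2 Bound optimization and exact ADM steps

The next proposition identifies the rules that have an objective.

**Proposition 1.** *For a target rule $T$, the following are equivalent.*

*(a) No model has a cycle of descent steps.*

*(b) There is a real function $F$ such that, for all $P,P'$,*
$$F(P')-F(P)\ge L(T(P),P)-L(T(P),P').$$

*(c) There is a function $B$, with values in $\mathbb R\cup\{+\infty\}$ and not identically infinite, such that, for all $P$,*
$$T(P)\in\arg\min_{Q\in\mathcal P}\ \alpha L(Q,P)-H(Q)+B(\hat q).\tag{4}$$

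*These conditions imply that, for all $U,U'$,*
$$\sum_i\sigma(\alpha u_i'+c(U))=\sum_i\sigma(\alpha u_i+c(U))\ \Longrightarrow\ c(U')=c(U).\tag{5}$$

Condition (b) says that the alternation is a bound optimizer [13] for $F-R$. The exact target steps of [3] and [1] are (4), with $\alpha=1$ and $\alpha=2$ respectively, and with $B$ proportional to $\sum_k\hat q_k\log\hat q_k$.

*Proof.* For (c) ⇒ (b), let $-\alpha F(P)$ be the minimum in (4), and use $T(P)$ as a competitor at $P'$. For (b) ⇒ (a), note that each descent step strictly increases $F-R$.

Assume (a). Take distinct $U^0,\dots,U^{n-1}$, and set $U^n=U^0$. By (3), the numbers
$$\Delta_t=L(T(P^t),P^t)-L(T(P^t),P^{t+1})$$
have sum $\delta=\sum_t\langle T(U^t),U^{t+1}-U^t\rangle$. If $\delta>0$, a regularizer with $R(P^{t+1})-R(P^t)=\Delta_t-\delta/n$ produces a cycle of descent steps. Hence $\delta\le0$. Every closed walk splits into simple cycles, so $T$ is cyclically monotone.

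By Rockafellar's theorem [14, Theorem 24.8], there is a convex function $f$ with $T(U)\in\partial f(U)$ for all $U$. Since $T$ is continuous, $\nabla f=T$. The conjugate $f^*$ therefore satisfies
$$U\in\partial f^*(Q)\iff Q=T(U).$$
Moreover, $-\nabla H(Q)$ is the logit matrix of $Q$. Thus, when $Q=T(U)$,
$$\text{every row of }\alpha U+\nabla H(Q)\text{ equals }-c(U).\tag{6}$$

We claim that the lower semicontinuous function $\varphi=\alpha f^*+H$ depends only on $\hat q$. We use a standard penalization argument; compare [15]. Let $Q_0,Q_1\in\mathcal P$ have equal column sums, with $\varphi(Q_0)<\infty$. Put $V=Q_1-Q_0$ and fix $\eta>0$. Minimize
$$\varphi(Q)+j\|Q-Q_0-tV\|^2-\eta t$$
over $t\in[0,1]$ and over $Q$ in a compact neighborhood of $[Q_0,Q_1]$ inside $\mathcal P$.

Let $(Q^j,t_j)$ be a minimizer. The minimum is at most $\varphi(Q_0)$, so $E_j=Q^j-Q_0-t_jV$ tends to $0$ as $j\to\infty$. In particular, $Q^j$ is eventually interior. Optimality in $Q$ then gives $U\in\partial f^*(Q^j)$ with $\alpha U+\nabla H(Q^j)+2jE_j=0$. By (6), the rows of $E_j$ are equal, so $\langle E_j,V\rangle=0$. The derivative in $t$ is therefore $-\eta$, which forces $t_j=1$. Hence $Q^j\to Q_1$ and $\varphi(Q_1)\le\varphi(Q_0)+\eta$. Letting $\eta\to0$ and exchanging $Q_0$ and $Q_1$ proves the claim.

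Write $\varphi(Q)=B(\hat q)$. Since $T(U)$ minimizes $f^*(Q)-\langle Q,U\rangle$, we obtain (c).

Finally, assume the left side of (5). Put $Q=T(U)$ and $q'_i=\sigma(\alpha u'_i+c(U))$. For small $E$, the claim and (6) give
$$\varphi(Q'+E)-\varphi(Q')=\varphi(Q+E)-\varphi(Q)\ge-\sum_ic(U)\cdot E_i+o(\|E\|).$$
Subtracting the expansion of $H$ at $Q'$ gives $f^*(Q'+E)-f^*(Q')\ge\langle U',E\rangle+o(\|E\|)$. By convexity, $U'\in\partial f^*(Q')$. Thus $Q'=T(U')$, and $c(U')=c(U)$ because $\sigma$ is injective. ∎

## 3 Closed-form targets

Call a holomorphic function on a complex ball *elementary* if it is obtained from the coordinates and complex constants by finitely many arithmetic operations, exponentials and branches of logarithms, with all intermediate results holomorphic. This includes radicals and real powers.

A rule has a *closed form* if there is a countable family of elementary maps such that, at every real $U$, one of them is defined and equals $c(U)$. The countable family allows for case distinctions, as in maxima, medians and sorting. Power rules, logit centering and any fixed number of Sinkhorn iterations all have closed forms.

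**Proposition 2.** *Let $N\ge6$ and $K\ge2$. A closed-form rule that satisfies (5) is not adaptive. Consequently, an adaptive closed-form rule is not a bound optimizer for any objective, and it has a cycle of descent steps in some model.*

In particular, the exact target steps of [1] and [3] have no closed form. Neither does any continuous adaptive rule obtained by changing their balancing term. Some restriction on $N$ is necessary: for $K=2$, the exact balancing condition $\hat q_1=\frac12$ is an equation of degree $N$ in $w_1/w_2$, which is solvable by radicals when $N\le4$.

The proof reduces the statement to the following lemma, proved in Appendix A.

**Lemma 1.** *Let $N\ge6$. Let $g(s_1,\dots,s_N)$ be elementary, with no $g+s_i$ identically zero. If*
$$(g+s_i)^2\,\partial_ig=(g+s_1)^2\,\partial_1g\quad\text{for all }i,\tag{7}$$
*then $g$ is constant.*

*Proof of Proposition 2.* Fix positive vectors $x,y\in\mathbb R^K$. For $s\in(0,\infty)^N$, consider the posteriors
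$$p_{ik}\propto(x_k+s_iy_k)^{1/\alpha}.$$
Let $w$ be their weight vector, and put $\tau(s)=(w\cdot x)/(w\cdot y)$. The targets are
$$q_{ik}=\frac{w_k}{w\cdot y}\Big(y_k+\frac{x_k-\tau y_k}{\tau+s_i}\Big).$$
With $w$ held fixed, their column sums depend on $s$ only through $\sum_i1/(\tau+s_i)$. So if $\tau(s^t)=t$, then (5) shows that $\tau=t$ on the whole smooth hypersurface
$$S_t=\Big\{s\in(0,\infty)^N:\ \sum_i\frac1{t+s_i}=\sum_i\frac1{t+s_i^t}\Big\}.$$

Suppose that $\tau$ is not constant. Being continuous, it takes uncountably many values $t$. It also agrees at each point with one of countably many elementary functions, which we may take to be defined near closed balls with real centers. By Baire's theorem, for each $t$, one of these functions equals $t$ on a nonempty relatively open piece of $S_t$. A single function $g$ does so for uncountably many $t$.

On each of these pieces, the gradient of $g$ is normal to $S_t$, so (7) holds there. The zero set of a nonzero real-analytic function lies in countably many smooth hypersurfaces. It thus has $\sigma$-finite $(N-1)$-dimensional measure, and cannot contain uncountably many disjoint pieces of positive measure. Therefore (7) holds identically. But $g$ is not constant, and $g+s_i>0$ on the pieces. This contradicts Lemma 1, so $\tau$ is constant.

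Now let $w(x)$ be the weight vector when every row of $P$ is proportional to $x^{1/\alpha}$, normalized by $w(x)\cdot x=1$. Letting all $s_i$ tend to $0$, and then to $\infty$, gives
$$w(x)\cdot y=\frac1{w(y)\cdot x}\qquad\text{for all positive }x,y.$$
The left side is additive in $y$. Hence the linear forms $\ell,\ell',\ell''$ with coefficients $w(y),w(y'),w(y+y')$ satisfy $1/\ell+1/\ell'=1/\ell''$, that is,
$$(\ell+\ell')\,\ell''=\ell\,\ell'.$$
By unique factorization, $\ell+\ell'$ is proportional to $\ell$ or to $\ell'$. In either case, $w(y)$ and $w(y')$ are proportional. So $c$ is constant on matrices with equal rows.

For arbitrary $U$, choose $u$ with $N\sigma(\alpha u+c(U))=\sum_i\sigma(\alpha u_i+c(U))$. Then (5) gives $c(U)=c(u,\dots,u)$, so $c$ is constant everywhere. The last assertion follows from Proposition 1. ∎

## 4 Properties of the alternation for closed-form rules

Proposition 2 concerns guarantees that hold for all models and all descent steps. We now restrict both.

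### 4.1 Objectives for DEC and DEPICT with free biases

Let $p_{ik}\propto\exp(h_{ik}(\mathcal W)+b_k)$. The scores $h_{ik}$ are arbitrary, and the regularizer $R(\mathcal W)$ does not involve the biases $b$. We say that a step from $(\mathcal W,b)$ to $(\mathcal W',b')$, with targets $Q$, *refits the biases* if
$$\hat p'=\hat q,\qquad L(Q,P')+R(\mathcal W')\le\inf_{\tilde b}L(Q,P(\mathcal W,\tilde b))+R(\mathcal W).\tag{8}$$
The first condition says that $b'$ is optimal for $\mathcal W'$. Exact steps satisfy (8). So does any descent step that is preceded and followed by a minimization over $b$.

**Proposition 3.** *Consider a power rule with $\beta=1$ and $\gamma\le\alpha$, and let*
$$F(P)=\frac1\alpha\sum_i\log\sum_k\frac{p_{ik}^\alpha}{\hat p_k^{\,\gamma}}.\tag{9}$$
*Put $Q=T(P)$ and $Q'=T(P')$. A step that refits the biases increases $F-R$ by at least*
$$\frac1\alpha\mathrm{KL}(Q\|Q')+\Big(1-\frac\gamma\alpha\Big)N\,\mathrm{KL}(\hat q\|\hat p).$$
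*If $R$ is bounded below, then $\sum_t\mathrm{KL}(Q^t\|Q^{t+1})<\infty$ along any sequence of such steps.*

For DEC, $2F/N$ is the average Rényi divergence of order two between $p_i$ and $\hat p$. Replacing it by the KL divergence would give the mutual information.

*Proof.* Taking logarithms in (1) gives, for every $\tilde Q\in\mathcal P$,
$$\alpha F(P)=\mathrm{KL}(\tilde Q\|T(P))+H(\tilde Q)-\alpha L(\tilde Q,P)-\gamma\sum_{i,k}\tilde q_{ik}\log\hat p_k.$$
Apply this at $P'$ and at $P$, both with $\tilde Q=Q$. Since $\hat p'=\hat q$,
$$\alpha\big(F(P')-F(P)\big)=\mathrm{KL}(Q\|Q')+\alpha\big(L(Q,P)-L(Q,P')\big)-\gamma N\,\mathrm{KL}(\hat q\|\hat p).\tag{10}$$

Adding $\log(\hat q_k/\hat p_k)$ to each $b_k$ decreases $L(Q,P)$ by
$$N\,\mathrm{KL}(\hat q\|\hat p)-\sum_i\log\sum_kp_{ik}\frac{\hat q_k}{\hat p_k}.$$
The inner sums average to $1$ over $i$. By Jensen's inequality, the decrease is at least $N\,\mathrm{KL}(\hat q\|\hat p)$. By (8), the actual step decreases $L+R$ by at least this amount. Substitution in (10) gives the stated bound.

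Finally, $\hat p_k\ge p_{ik}/N$ gives $p_{ik}^\alpha/\hat p_k^{\,\gamma}\le N^\gamma$. So $F$ is bounded above, and the series converges. ∎

This is consistent with Proposition 2. Refitting the biases solves a matrix scaling problem, so the computation with no closed form has moved into the parameter step. The original DEC model [2] has no biases, and Proposition 3 applies to it once free mixing weights are added.

### 4.2 Cycles under exact parameter steps

Periodic orbits are a standard way to refute convergence guarantees [17]. We construct them by bifurcation from a fixed point.

Let $T$ be real-analytic, and fix logits $U^*$ with posteriors $P^*$. Let $J$ be the Jacobian of $T$ at $U^*$, let $D$ be the Hessian of $\sum_iA(u_i)$ there, and put $r=T(U^*)-P^*$. We view matrices as bilinear forms, so that $J(x,y)=x^TJy$.

A subspace $E$ and a positive semidefinite form $M$ on $E$ define the model
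$$U=U^*+y,\quad y\in E,\qquad R=\langle r,y\rangle+\tfrac12M(y,y).\tag{11}$$
Its parameter step is strictly convex. By the implicit function theorem, the exact alternation is an analytic map near $y=0$, and it fixes $0$. The eigenvalues of its derivative, which we call *multipliers*, are the roots $\zeta$ of $\det(J-\zeta(D+M))=0$, with all forms restricted to $E$.

**Lemma 2.** *Let $E_0$ be a subspace, $\Pi$ a plane and $M_0$ a positive semidefinite form on the logit space. Assume the following.*

*(H1) $E_0$ and $\Pi$ are orthogonal for $D$, $J$ and $M_0$. For $y\in\Pi$, we have $Jy=J^Ty$. The form $J-D$ is positive definite on $\Pi$.*

*(H2) The model $(E_0,M_0)$ has no multiplier of modulus one.*

*(H3) There are $v_1,v_2$ with $J(v_1,v_2)\ne J(v_2,v_1)$ and $(J-D-M_0)(x,v_j)=0$ for all $x\in E_0$ and $j=1,2$.*

*Then, for all large $n$, some model (11) has an orbit of minimal period $n$. Here $E=E_0\oplus\Pi_n$ for a plane $\Pi_n$, and $M$ agrees with $M_0$ on $E_0\times E$ and has the same kernel as $M_0|_{E_0}$. Each fixed linear form in $y$ that is nonzero on $\Pi$ takes both signs along the orbit, for large $n$.*

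The proof is in Appendix B. The first consequence applies to every number of clusters.

**Proposition 4.** *Let $N\ge6$, $\alpha>1$ and $\lambda>0$. Consider an adaptive, real-analytic, closed-form rule whose weights are equal at uniform posteriors. For all large $n$, there is a model*
$$U=U_0+\theta_1V_1+\theta_2V_2,\qquad R=\lambda(\theta_1^2+\theta_2^2),$$
*whose exact alternation has an orbit of minimal period $n$.*

*Proof.* Put $C_i=\nabla^2A(\alpha u_i+c(U))$. The blocks of $J$ are $\alpha C_i\delta_{ij}+C_i\,\partial_jc$, where $\partial_jc$ is the Jacobian of $c$ in $u_j$.

Suppose that $J$ is symmetric everywhere. Then $\partial_jc=SC_j$ for all $j$, with $S=C_1^{-1}(\partial_1c)^T$. Take $U,U'$ satisfying the left side of (5), and put $c_0=c(U)$. Join them by the path $U(t)$ along which each $\sigma(\alpha u_j(t)+c_0)$ is affine in $t$. The sum of these vectors is constant. Hence both $c(U(t))$ and the constant $c_0$ solve
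$$\dot x=S(U(t))\sum_j\nabla^2A(\alpha u_j(t)+x)\,\dot u_j(t),\qquad x(0)=c_0.$$
Uniqueness of solutions gives (5), which contradicts Proposition 2.

By analyticity, $J$ is therefore asymmetric at points $U^*$ arbitrarily close to $0$. Since $c(0)=0$ and $\alpha>1$, the matrix $\alpha\,\mathrm{diag}(C_i)-D$ is positive definite near $0$. The subspace
$$\Big\{y:\ \sum_j\partial_jc\,y_j=0,\quad\sum_jC_jy_j=0\Big\}$$
has dimension at least $(N-2)(K-1)$. On it, $Jy=J^Ty=\alpha\,\mathrm{diag}(C_i)y$. Apply Lemma 2 with a plane $\Pi$ in this subspace, $E_0=\{0\}$ and $M_0=0$. The resulting $M$ is positive definite. Completing the square in (11) and changing basis gives the stated model. ∎

### 4.3 Cycles in logistic regression

We now take the posteriors and penalty studied in [1], with fixed features $z_i$:
$$p_{ik}\propto\exp(\theta_k^Tz_i+b_k),\qquad R=\lambda\sum_k\|\theta_k\|^2.\tag{12}$$

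**Proposition 5.** *Let $K=2$ and $\lambda>0$, and consider a power rule with $\alpha>1$. Suppose that either*

*(i) the biases are fixed at zero, or*

*(ii) the biases are free and $\beta\ne1$.*

*For all large $n$, there are nine points in $\mathbb R^3$ on which the exact alternation for (12) has an orbit of minimal period $n$. Along it, at least three points change their most probable cluster infinitely often.*

Together with Proposition 3, this settles the power rules with $\alpha>1$ and $\gamma\le\alpha$: free biases exclude cycles of the targets if and only if $\beta=1$. The MI-ADM rule has $\beta=2$.

*Proof.* Take
$$U^*=(t_1,-t_1,t_2,-t_2,t_3,-t_3,0,0,0),$$
with small $t_j>0$ chosen outside a null set specified below. Write $p_i=\sigma(u_i)$ and $q_i=\sigma(\alpha u_i+c)$. Define vectors $a,d,e,\ell\in\mathbb R^9$ by
$$a_i=q_i(1-q_i),\qquad d_i=p_i(1-p_i),\qquad e_i=(\alpha a_i-d_i)u_i-r_i,$$
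$$\ell_i=\partial_ic=-\gamma\beta\,d_i\left(\frac{p_i^{\beta-1}}{\sum_jp_j^\beta}+\frac{(1-p_i)^{\beta-1}}{\sum_j(1-p_j)^\beta}\right).\tag{13}$$
Then $D=\mathrm{diag}(d)$ and $J=\alpha\,\mathrm{diag}(a)+a\ell^T$. At $U^*$, we have $c=0$. Under the exchange of each $t_j$ with $-t_j$, the vectors $a,d,\ell$ are even and $r,e$ are odd. Also $\langle r,U^*\rangle>0$, since $\alpha>1$.

Take $E_0=\mathrm{span}(U^*)$ in case (i), and $E_0=\mathrm{span}(U^*,\mathbf 1)$ in case (ii). Put $M_0=rr^T/\langle r,U^*\rangle$, so that $M_0U^*=r$ and $M_0\mathbf 1=0$. Let $\Pi$ consist of the zero-sum vectors supported on the last three coordinates.

*Checking (H1).* On $\Pi$, both $J$ and $J^T$ act as the scalar $\alpha/4$, while $D$ acts as $1/4$ and $M_0$ vanishes. Moreover, $\Pi$ is orthogonal to $U^*$ and $\mathbf 1$.

*Checking (H2).* By parity, the directions $U^*$ and $\mathbf 1$ decouple. The multiplier along $U^*$ is positive and equals
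$$1+\frac{\langle e,U^*\rangle}{(D+M_0)(U^*,U^*)}.$$
It is less than $1$ for small $t$, because $e_i=-(\alpha^3-1)u_i^3/24+O(u_i^5)$. The multiplier along $\mathbf 1$ is
$$\Big(\alpha+\sum_i\ell_i\Big)\frac{\sum_ia_i}{\sum_id_i}.$$
It is analytic in $t$. It equals $\alpha-\gamma\beta$ at $t=0$, and tends to $\alpha-\gamma\beta/(1+2^\beta)$ as all $t_j\to\infty$. It is thus nonconstant, and differs from $\pm1$ for almost all $t$.

*Checking (H3).* We have
$$(J-D-M_0)^TU^*=e+\langle a,U^*\rangle\ell,\qquad(J-D-M_0)^T\mathbf 1=\alpha a-d+\langle a,\mathbf 1\rangle\ell.$$
It suffices that $a,\ell,e$ be linearly independent in case (i), and $a,\ell,e,d$ in case (ii). Indeed, we can then impose the orthogonality conditions of (H3) together with
$$\langle a,v_1\rangle=\langle\ell,v_2\rangle=1,\qquad\langle a,v_2\rangle=\langle\ell,v_1\rangle=0,$$
which gives $J(v_1,v_2)-J(v_2,v_1)=1$.

Up to constant factors, the ratios $a_i/d_i$ and $\ell_i/d_i$ are the values at $u_i$ of
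$$\frac{\cosh^2(u/2)}{\cosh^2(\alpha u/2)}\qquad\text{and}\qquad\sigma(u)^{\beta-1}+\sigma(-u)^{\beta-1}.$$
The first function has a pole at $u=\mathrm i\pi/\alpha$. The second is holomorphic on $|\mathrm{Im}\,u|<\pi$, and is nonconstant unless $\beta\in\{1,2\}$. Hence, for almost all $t$, the vectors $a,\ell$ are independent, and so are $a,\ell,d$ when $\beta\notin\{1,2\}$. Since $e$ is odd and nonzero, only case (ii) with $\beta=2$ remains.

In that case $\ell$ is parallel to $d$, so we perturb $U^*$. Put $d'_i=d_i(2p_i-1)$. For almost all $t$, the vectors $a,d,e,d'$ are independent: the first two are even and independent, and the last two are odd and of orders $u^3$ and $u$.

The gradient of $\sum_ir_i$ is $\alpha a$ plus a multiple of $d$, and the gradient of $\sum_ip_i$ is $d$. For almost all $t$, these gradients are independent on the first six coordinates. We can therefore move those logits slightly so that $\sum_ir_i=0$ and $\sum_ip_i\ne9/2$. The two denominators in (13) then differ, since their difference is $2\sum_ip_i-9$. So $\ell$ is a combination of $d$ and $d'$ with a nonzero coefficient on $d'$, and $a,\ell,e,d$ are independent.

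Redefine $E_0$ and $M_0$ at the new point. We still have $M_0\mathbf 1=0$. The identities in (H1) persist because the last three logits remain equal. Positivity and (H2) persist by continuity.

*Constructing the data.* Apply Lemma 2. Since $M(U^*,y)=\langle r,y\rangle$, the regularizer (11) equals $\frac12M(U,U)$ up to a constant. The form $M$ is positive definite on $\mathrm{span}(U^*)\oplus\Pi_n$, and in case (ii) it annihilates $\mathbf 1$. Choose a basis $Z_1,Z_2,Z_3$ of this three-dimensional space with $M(Z_j,Z_l)=\lambda\delta_{jl}$. Let $z_i$ be the rows of the matrix $(Z_1,Z_2,Z_3)$.

The model becomes $u_i=\theta^Tz_i+b$ with $R=\frac\lambda2\|\theta\|^2$, where $b=0$ in case (i). This is (12), because an exact step gives $\theta_1=-\theta_2=\theta/2$. Each of the last three logits vanishes at $U^*$ and is a nonzero linear form on $\Pi$. It therefore changes sign along the orbit. ∎

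## 5 Conclusion

For targets of the form (1) on at least six points, a rule cannot be adaptive, have a closed form and have an objective valid for all models. Refitting the biases restores an objective for DEC and DEPICT, but not for MI-ADM. Table 1 summarizes the results.

*Table 1. Guarantees for the three formulas compared in [1].*

| Rule | Descent steps, any model | Exact steps, no biases | Exact steps, free biases |
|---|---|---|---|
| DEPICT | can cycle | not settled here | increases (9) minus $R$ |
| DEC | can cycle | can cycle | increases (9) minus $R$ |
| MI-ADM | can cycle | can cycle | can cycle |

Several questions remain. We have not determined the smallest $N$ for which Proposition 2 holds; for $K=2$, it is five or six. Proposition 3 shows that successive targets become arbitrarily close, but not that the parameters converge. Finally, we have not shown that the periodic orbits are attracting, or measured how often they arise on real data.

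## Appendix A: Proof of Lemma 1

We use two published results.

- **Khovanskii's theorem** [16], which extends Arnold's topological proof of the Abel–Ruffini theorem. An elementary function of one variable can be continued analytically along every path that avoids a certain countable set, and its monodromy group is solvable.
- **Mergelyan's theorem** [19, Theorem 20.5]. On a compact subset of $\mathbb C$ with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials.

Suppose that $g$ is not constant. Choose $s^0$ at which $dg\ne0$ and all $g+s_i\ne0$. By (7), every partial derivative of $g$ is nonzero there. Freeze $s_7,\dots,s_N$, so that $s\in\mathbb C^6$.

*An implicit equation.* By (7), the differential of $\sum_{i\le6}1/(g+s_i)$ is a multiple of $dg$. So there is a holomorphic function $\psi$, on a disc $\Delta$ centered at $t_0=g(s^0)$, such that $t=g(s)$ solves
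$$G(t,s):=\sum_{i=1}^6\frac1{t+s_i}-\psi(t)=0$$
near $s^0$. We know nothing about $\psi$ outside $\Delta$, and will only use branches of $g$ with values in $\Delta$.

Let $X\subset\Delta\times\mathbb C^6$ be the set where all $t+s_i\ne0$, $G=0$ and $\partial_tG\ne0$. It contains $(t_0,s^0)$, because $\partial_tG\cdot\partial_1g=(g+s_1)^{-2}$.

Put $\rho_i=1/(t+s_i)$, so that $\rho_6=\psi(t)-\sum_{i\le5}\rho_i$. In the coordinates $(t,\rho_1,\dots,\rho_5)$, the set $X$ is the complement in $\Delta\times\mathbb C^5$ of the zeros of the nonzero holomorphic function
$$\rho_1\cdots\rho_6\Big(\psi'(t)+\sum_i\rho_i^2\Big).$$
Hence $X$ is connected. Its projection to $s$ is locally biholomorphic. So $g$ can be continued to the local solution of $G=0$ through any point of $X$.

*A quintic among the branches.* For $|z|\le1$, let
$$\chi_z(\xi)=\xi^6-3\xi^2-6z\xi+100,\qquad\chi_z'(\xi)=6(\xi^5-\xi-z).$$
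The roots of $\chi'_z$ lie in $|\xi|<2$, where $|\chi_z-100|\le88$. Thus $\chi_z$ has simple roots, and $\chi_z(\xi)=\prod_i(\xi+\eta_i(z))$ with each $\eta_i$ holomorphic near the closed unit disc.

Set $s_i(z)=-t_0+\varepsilon\eta_i(z)$ and $t=t_0+\varepsilon\xi$. For $|\xi|<2$ and small $\varepsilon>0$, the equation $G=0$ becomes
$$6(\xi^5-\xi-z)=\varepsilon\,\psi(t_0+\varepsilon\xi)\,\chi_z(\xi).\tag{14}$$

The polynomial $\xi^5-\xi$ has four simple critical points, with distinct critical values inside the unit disc. The monodromy group of $\xi^5-\xi=z$ is therefore transitive and generated by transpositions, so it is $\mathfrak S_5$. Fix four generating loops in the closed disc, based at $z=1$.

Along these loops the five roots are simple. For small $\varepsilon$, they persist as simple roots of (14), and undergo the same permutations. They give five germs at $s(1)$ with distinct values. By the connectedness of $X$, one of them is the continuation of $g$ along a path from $s^0$.

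*Reduction to one variable.* Use this path to extend $s(z)$ continuously to the segment $[1,2]$, with $s(2)=s^0$. By Mergelyan's theorem, there is a polynomial map $\tilde s$ arbitrarily close to $s$ on the union of the disc and the segment.

Analytic continuation along a path is stable under small perturbations of the path. Hence $g\circ\tilde s$ is elementary near $z=2$, and it continues along the segment to one of five distinct germs, which the four loops permute as $\mathfrak S_5$. Move the base points and paths slightly to avoid the countable set in Khovanskii's theorem. Then $\mathfrak S_5$ is a quotient of a subgroup of a solvable group, which is a contradiction. ∎

## Appendix B: Proof of Lemma 2

We place a multiplier at a root of unity and then solve for a nearby periodic orbit, as in the theory of resonant Neimark–Sacker bifurcations [18].

Choose a $J$-orthonormal basis $f_1,f_2$ of $\Pi$, and let $\Pi(\varepsilon)$ have the basis $f_j+\varepsilon v_j$. On $E=E_0\oplus\Pi(\varepsilon)$, let $M$ agree with $M_0$ on $E_0\times E$. On $\Pi(\varepsilon)$, in this basis, put
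$$M=\tfrac12(J+J^T)-D+\varepsilon^2sI,$$
where $s$ is a second real parameter. At $\varepsilon=0$, the form $M$ is block diagonal, and is positive definite on $\Pi$. The kernel of $M_0|_{E_0}$ is $M_0$-orthogonal to every vector. So, for small $\varepsilon$, the form $M$ is positive semidefinite with exactly that kernel.

Put $\kappa=\frac12\big(J(v_1,v_2)-J(v_2,v_1)\big)$. Exchanging $v_1$ and $v_2$ if necessary, assume that $\kappa>0$. By (H1) and (H3), on $E$ we have
$$J-D-M=\begin{pmatrix}G_0&0\\O(\varepsilon)&\varepsilon^2\begin{pmatrix}-s&\kappa\\-\kappa&-s\end{pmatrix}\end{pmatrix},\qquad D+M=\begin{pmatrix}G_1&O(\varepsilon)\\O(\varepsilon)&I+O(\varepsilon)\end{pmatrix}.$$
The blocks $G_0,G_1$ are constant, and $G_0$ is invertible by (H2).

Substitute $\zeta=1+\varepsilon^2\nu$ in $\det(J-\zeta(D+M))$, and divide the last two columns by $\varepsilon^2$. The result is analytic, and at $\varepsilon=0$ it equals $\big((\nu+s)^2+\kappa^2\big)\det G_0$. The roots in $\nu$ are simple. Hence there is a multiplier satisfying
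$$\log\zeta=\varepsilon^2\big(-s+\mathrm i\kappa+\varepsilon\,\omega(\varepsilon,s)\big),\tag{15}$$
with $\omega$ analytic. The multipliers other than $\zeta$ and $\bar\zeta$ tend to those of $(E_0,M_0)$, and so stay off the unit circle.

By the implicit function theorem, the real part of (15) vanishes along a curve $s=O(\varepsilon)$. Its imaginary part there is $\varepsilon^2(\kappa+O(\varepsilon))$. Thus, for every large $n$, some small parameter $\mu_n=(\varepsilon,s)$ gives $\zeta=e^{2\pi\mathrm i/n}$. At $\mu_n$, the derivatives
$$\partial_s\log\zeta=\varepsilon^2(-1+O(\varepsilon)),\qquad\partial_\varepsilon\log\zeta=2\varepsilon(\mathrm i\kappa+O(\varepsilon))$$
are independent over $\mathbb R$.

Fix $n$, and let $\Theta_\mu$ be the exact alternation for $\mu$ near $\mu_n$. Choose linear coordinates in $\mathbb C\times\mathbb R^{\dim E_0}$, analytic in $\mu$, in which its derivative at $0$ is $\mathrm{diag}(\zeta(\mu),\Lambda(\mu))$. The map
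$$(\delta,\mu,\xi)\mapsto\delta^{-1}\big(\Theta_\mu^n(\delta,\delta\xi)-(\delta,\delta\xi)\big),\qquad\delta\in\mathbb R,$$
extends analytically to $\delta=0$, where it equals
$$\big(\zeta(\mu)^n-1,\ (\Lambda(\mu)^n-I)\xi\big).$$
This vanishes at $(\mu,\xi)=(\mu_n,0)$, and its derivative in $(\mu,\xi)$ is invertible there. The implicit function theorem gives, for each small $\delta\ne0$, a parameter $\mu$ and a fixed point of $\Theta_\mu^n$.

The $j$-th iterate of this point is $\delta(e^{2\pi\mathrm ij/n},0)+o(\delta)$, so its minimal period is $n$. To leading order, the orbit is a linear image of a regular $n$-gon centered at $0$, in the real eigenplane of $\zeta$. That plane tends to $\Pi$ as $n\to\infty$. For large $n$ and small $\delta$, a linear form that is nonzero on $\Pi$ therefore takes both signs on the orbit. ∎
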